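# A Short Proof That Global Maximizers Are Vertices in the Bilinear Programs of Asynchronous Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of a linear function with non-zero coefficients over the points $x\ge 0$ that satisfy $x_i(1+(Mx)_i)\le 1$ for all $i$, where $M$ is a non-negative matrix. A recent necessity theorem states that, at every global maximizer, each variable vanishes or makes its own constraint tight. We give a short and self-contained proof of the full theorem. It uses a counterexample with the fewest tight constraints, a linear system with more unknowns than equations, and a difference of two squares.

The same argument covers local maximizers, matrices with entries of either sign, and the mixed-integer stepsize problem of asynchronous gradient descent (AGD).

## 1 Introduction

In asynchronous training, a gradient may reach the server long after the model at which it was computed has changed. The stepsize that can safely be applied to one gradient therefore depends on the stepsizes applied to others. The paper *Sharper Characterization of the Global Maximizers in Bilinear Programming with Applications to Asynchronous Gradient Descent*, cited below as [SC], expresses this dependence through one bilinear constraint per stepsize.

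The main result of [SC], its Theorem 4.4, confines all global maximizers of the resulting $d$-dimensional program to $2^d$ points indexed by the vertices of a hypercube. Its proof develops the geometry of the feasible region at length: a diffeomorphism with the cube, a partition into $3^d$ components, supporting hyperplanes, and the affine subspaces contained in the constraint surfaces. We know of no other earlier proof. Here we show that it is enough to evaluate the constraints along one line.

### 1.1 Our Contributions

♠ **An Elementary Proof of the Necessity Theorem.** We move only the variables whose constraints are tight, together with one further variable. A single identity shows both that the move is feasible and which constraints stay tight (Theorem 4.1).

♣ **A Direct Construction of the Vertices.** The statement of the theorem involves the solution of a quadratic system. One contraction estimate gives its existence and uniqueness (Lemma 3.1). The perturbation argument does not depend on this lemma.

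♦ **Weaker Hypotheses.** The argument needs neither global optimality nor a sign condition on the matrix, and the matrix may depend on which variables vanish (Theorem 4.4).

## 2 Related Works

### 2.1 Asynchronous Gradient Descent (AGD)

Koloskova et al. (2022) and Mishchenko et al. (2022) analyze asynchronous stochastic gradient methods under general delays, and Maranjyan et al. (2025) obtain optimal time complexity by discarding very stale gradients. The stepsize program studied here is derived in [SC] from this line of analysis.

### 2.2 Bilinear and Reverse-Convex Programs

Perturbing a point in both directions along a solution of the active equations is the classical route to basic solutions in linear programming. Hillestad & Jacobsen (1980) study basic solutions under reverse-convex constraints. Bunin (2013) shows that, under regularity assumptions, an optimum of such a program can be found by enumerating active sets.

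The use of contractions in logarithmic coordinates, as in Lemma 3.1, is also classical (Thompson, 1963). Labbé (2017) applies fixed-point theorems to the related system $x_i(Mx)_i=1$.

### 2.3 The Earlier Proof

Two of our ingredients have counterparts in [SC]. Our minimal counterexample is a form of its induction on the number of tight constraints. The expansion of a constraint along a tangent line appears in its Lemma E.5, where only the sign of the quadratic term is used, for a different theorem.

Our simplification is to use the equality case of that expansion on a direction with only one coordinate outside the tight set. If no tight constraint is released, such a direction must be a coordinate axis. The table lists what this and Lemma 3.1 replace.

| Task | In [SC] | Here |
|---|---|---|
| Define the vertices | Brouwer and Gale–Nikaidô theorems (Lemma 3.5) | One contraction |
| Describe the faces | Implicit function theorem and a partition into manifolds (Lemmas 3.6, D.6, D.7) | Not needed |
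| Treat interior points | Separate base case (Lemma E.6) | Not needed |
| Find a feasible move | Convex epigraphs and supporting hyperplanes (Lemmas D.1, D.2, D.9, D.10, D.12) | Counting unknowns, and identity (3) |
| Treat moves that release no constraint | Classification of flat subspaces (Lemmas D.2, D.11) | Identity (3) again |

None of our proofs invokes a result of [SC].

## 3 Global Maximizers in Bilinear Programs

### 3.1 The Optimization Problem

Write $[d]=\{1,\dots,d\}$. Let $M$ be any $d\times d$ matrix with non-negative entries, and let $\mathbf a\in\mathbb R^d$ have non-zero entries of either sign. Define $h=(h_1,\dots,h_d)$ by

$$h_i(x):=x_i\bigl(1+(Mx)_i\bigr).$$

With vector inequalities read coordinate-wise, the problem is

$$(\mathscr P_d):\quad\text{maximize }\langle\mathbf a\mid x\rangle\quad\text{over}\quad\mathscr F:=\{x\in\mathbb R^d:\ x\ge0,\ h(x)\le1\}.\tag{1}$$

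Since $0\le x_i\le h_i(x)$ whenever $x\ge0$, the further constraints $x\le1$ and $h(x)\ge0$ listed in [SC] hold automatically. The set $\mathscr F$ is compact and contains $0$, so the set $X^*$ of global maximizers is non-empty. Constraint $i$ is *tight* at $x$ if $h_i(x)=1$.

### 3.2 Two Key Lemmas

The first lemma serves only to name the points that appear in the theorem.

**Lemma 3.1** (The Quadratic System; Proof in Appendix A.1). *For every $w\in[0,1]^d$ there is exactly one $x\ge0$ with $h(x)=w$.*

We denote this point by $\Psi(w)$, and call it a *vertex* of $\mathscr F$ when $w\in\{0,1\}^d$. The second lemma evaluates a tight constraint along a tangent line.

**Lemma 3.2** (A Difference of Squares). *Let $x,v\in\mathbb R^d$ and $i\in[d]$ satisfy $h_i(x)=1$ and*

$$v_i+x_i^2\,(Mv)_i=0.\tag{2}$$

*Then, for every $t\in\mathbb R$,*

$$h_i(x+tv)=1-\Bigl(\frac{tv_i}{x_i}\Bigr)^2.\tag{3}$$

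*Proof.* We have $x_i\ne0$ and $1+(Mx)_i=1/x_i$. By (2), it follows that $h_i(x+tv)=(x_i+tv_i)(x_i-tv_i)/x_i^2$. $\square$

## 4 Main Results

### 4.1 Every Optimal Solution Is a Vertex

The following statement is Theorem 4.4 of [SC].

**Theorem 4.1** (Global Maximizers of $(\mathscr P_d)$). *Every $x\in X^*$ satisfies $h(x)\in\{0,1\}^d$. Equivalently,*

$$X^*\subseteq\bigl\{\Psi(w):w\in\{0,1\}^d\bigr\}.$$

*Proof.* Suppose that, for some $k$, there is a maximizer $x$ with $0<h_k(x)<1$. Among these maximizers, choose one whose tight set $T=\{i:h_i(x)=1\}$ has the fewest elements.

Consider the vectors $v$ that vanish outside $T\cup\{k\}$. On these vectors, the equations (2) for $i\in T$ form a homogeneous linear system of $|T|$ equations in $|T|+1$ unknowns. Fix a solution $v\ne0$.

For all sufficiently small $|t|$, the point $x+tv$ is feasible. Indeed, it is non-negative because only positive coordinates of $x$ move. The constraints in $T$ hold by (3), and the others remain strict by continuity. Since both signs of $t$ are allowed, the optimality of $x$ gives

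$$\langle\mathbf a\mid v\rangle=0.$$

Thus, for small $t\ne0$, the point $x+tv$ is again a maximizer with $0<h_k(x+tv)<1$. By (3), its tight set is $\{i\in T:v_i=0\}$. The minimality of $|T|$ forces $v_i=0$ for all $i\in T$. Hence $v_k$ is the only non-zero coordinate of $v$, and $\langle\mathbf a\mid v\rangle=a_kv_k\ne0$, a contradiction. $\square$

### 4.2 Extremality of the Optimal Solutions

The necessity theorem is also phrased in [SC] in terms of extreme points. A point of $\mathscr F$ is *extreme* if it does not lie strictly between two distinct points of $\mathscr F$. It is *extreme in the relaxed sense* if it is not interior to a non-degenerate segment contained in $\mathscr F$. Both conclusions obtained in [SC] follow from Theorem 4.1.

**Corollary 4.2** (Extremality; Proof in Appendix A.2). *Every $x\in X^*$ is extreme in the relaxed sense. If $M$ is strictly upper triangular, every $x\in X^*$ is extreme.*

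*Remark* 4.3. The word "relaxed" cannot be dropped for general $M$. Take

$$M=\begin{pmatrix}0&2\\2&0\end{pmatrix},\qquad\mathbf a=\begin{pmatrix}1\\1\end{pmatrix}.$$

The vertices are $(0,0)$, $(1,0)$, $(0,1)$ and $(\tfrac12,\tfrac12)$. By Theorem 4.1 the optimal value is $1$, so the last three are maximizers. One of them is the midpoint of the other two.

### 4.3 Local Maximizers and General Matrices

The move in the proof of Theorem 4.1 is arbitrarily small and preserves the support $\operatorname{supp}x=\{i:x_i\neq0\}$. Moreover, Lemma 3.2 holds for every real matrix. The same proof therefore gives a stronger statement.

**Theorem 4.4** (A Local Version; Proof in Appendix A.3). *For each $S\subseteq[d]$, let $M^S$ be a real $d\times d$ matrix. For $x\ge0$, set*

$$\widetilde h_i(x):=x_i\bigl(1+(M^{\operatorname{supp}x}x)_i\bigr),$$

*and let $\widetilde{\mathscr F}:=\{x\ge0:\widetilde h(x)\le1\}$. Let $\mathbf a\in\mathbb R^d$ be arbitrary, and let $\bar x$ be a local maximizer of $\langle\mathbf a\mid\cdot\rangle$ on $\widetilde{\mathscr F}$. Then, for every $k$ with $a_k\ne0$, either $\bar x_k=0$ or $\widetilde h_k(\bar x)=1$.*

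## 5 Application to Asynchronous GD

Fix a smoothness constant $L>0$ and integer delays $0\le\delta^j\le j$ for $j=0,\dots,K$. Let $W_j=\{j-\delta^j,\dots,j-1\}$ be the set of updates made while gradient $j$ is being computed. Given stepsizes $\gamma_0,\dots,\gamma_K\ge0$, the *effective delay* $\widetilde\delta^j=|W_j\cap\operatorname{supp}\gamma|$ counts those updates that have a positive stepsize. The mixed-integer program of [SC] maximizes $\gamma_0+\dots+\gamma_K$ subject to

$$L\gamma_k\Bigl(1+2L\sum_{j\,:\,k\in W_j}\widetilde\delta^j\gamma_j\Bigr)\le1,\qquad k=0,\dots,K.\tag{4}$$

This is the setting of Theorem 4.4, with indices starting at $0$, $x=L\gamma$, $\mathbf a=(1,\dots,1)^\top$, and

$$M^S_{k,j}=\begin{cases}2\,|W_j\cap S|,&\text{if }k\in W_j,\\0,&\text{otherwise.}\end{cases}$$

We obtain the following consequence.

**Corollary 5.1** (Locally Optimal Stepsizes). *In every locally optimal schedule, each $\gamma_k$ is zero or gives equality in (4).*

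For globally optimal schedules this is Theorem G.18 of [SC], which is proved there by a separate reduction.

## 6 Conclusion

The necessity theorem rests on the pairing of each constraint with its own variable: along a tangent line, a tight constraint becomes slack exactly when that variable moves. At a counterexample with the fewest tight constraints, a coordinate direction is therefore feasible both ways, and a non-zero objective coefficient rules this out.

## References

[SC] *Sharper Characterization of the Global Maximizers in Bilinear Programming with Applications to Asynchronous Gradient Descent.* Manuscript, authors not listed.

G. A. Bunin. Extended reverse-convex programming: an approximate enumeration approach to global optimization. arXiv:1308.2828, 2013.

R. J. Hillestad and S. E. Jacobsen. Reverse convex programming. *Applied Mathematics and Optimization*, 6:63–78, 1980.

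A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.

S. Labbé. A note on matrices mapping a positive vector onto its element-wise inverse. arXiv:1708.06648, 2017.

A. Maranjyan, A. Tyurin, and P. Richtárik. Ringmaster ASGD: the first asynchronous SGD with optimal time complexity. *ICML*, 2025.

K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14:438–443, 1963.

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

We use Banach's fixed-point theorem: a map from a non-empty complete metric space to itself with Lipschitz constant less than $1$ has exactly one fixed point.

Let $S=\operatorname{supp}w$. Any solution $x\ge0$ of $h(x)=w$ has support $S$ and satisfies $x\le w\le1$. If $S$ is empty, $x=0$ is the unique solution. Otherwise, the substitution $x_i=e^{u_i}$ for $i\in S$ identifies the solutions with the fixed points in $D=(-\infty,0]^S$ of the map $G$ given by

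$$G_i(u)=\log w_i-\log\bigl(1+s_i(u)\bigr),\qquad s_i(u)=\sum_{j\in S}M_{i,j}e^{u_j}.$$

The set $D$ is closed and convex, and $G(D)\subseteq D$. If $m$ is the largest row sum of $M$, then on $D$

$$\sum_{j\in S}\Bigl|\frac{\partial G_i}{\partial u_j}(u)\Bigr|=\frac{s_i(u)}{1+s_i(u)}\le\frac m{1+m}<1.$$

By the mean value theorem, $G$ is a contraction of $D$ in the maximum norm, so it has exactly one fixed point. $\square$

### A.2 Proof of Corollary 4.2

If a maximizer were interior to a non-degenerate segment contained in $\mathscr F$, the linear objective would be constant on that segment. Then $X^*$ would be infinite, contrary to Theorem 4.1.

For the second claim we shorten the argument of [SC, Lemma F.1]. Let $M$ be strictly upper triangular, and suppose that $x\in X^*$ lies strictly between distinct points $y,z\in\mathscr F$. Let $i$ be the largest index with $y_i\ne z_i$. The three points agree in all coordinates after $i$, so $(Mx)_i=(My)_i=(Mz)_i\ge0$. Hence $h_i(x)$ lies strictly between $h_i(y)$ and $h_i(z)$, both of which belong to $[0,1]$. This contradicts $h_i(x)\in\{0,1\}$. $\square$

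### A.3 Proof of Theorem 4.4

Suppose that $a_k\ne0$, $\bar x_k>0$ and $\widetilde h_k(\bar x)<1$. Put $S=\operatorname{supp}\bar x$, and let $U$ be an open neighborhood of $\bar x$ such that $\bar x$ is a maximizer on $\widetilde{\mathscr F}\cap U$. Let $Y$ be the set of maximizers on $\widetilde{\mathscr F}\cap U$ that have support $S$ and satisfy $\widetilde h_k<1$. Since $\bar x\in Y$, we can choose $x\in Y$ whose tight set $T=\{i:\widetilde h_i(x)=1\}$ has the fewest elements. Note that $k\notin T$ and $T\cup\{k\}\subseteq S$.

As in Theorem 4.1, take $v\ne0$ that vanishes outside $T\cup\{k\}$ and solves (2) for all $i\in T$, now with $M=M^S$. For small $|t|$, the point $x+tv$ is non-negative, lies in $U$, and has support $S$. Its constraints are therefore given by the same matrix $M^S$, and they hold by (3) and continuity. Optimality gives $\langle\mathbf a\mid v\rangle=0$.

For small $t\ne0$ we then have $x+tv\in Y$, with tight set $\{i\in T:v_i=0\}$. By minimality $v$ vanishes on $T$, so $\langle\mathbf a\mid v\rangle=a_kv_k\ne0$, a contradiction. $\square$
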